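# A Sharp Curse of Dimensionality for Conditioning with Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the conditioning step of a nonlinear filter can be performed when the prior on $\mathbb R^n$ is known only through $N$ independent particles. Al-Jarrah, Jin, Hosseini and Taghvaei replace sequential importance resampling (SIR) by a learned Brenier optimal transport (OT) map. They bound its error, in the weak metric used for particle filters, by an optimality gap whose size they leave open.

We determine the best possible worst-case error and gap, up to constants, in a benign model. The prior is a small perturbation of the standard Gaussian with $s\ge2$ bounded derivatives, some coordinates are observed in Gaussian noise, and $\log N=O(n)$. With suitable function classes, the OT method has error $O(r_N)$, where $r_N\asymp(\log n/\log N)^{(s+1)/2}$ for polynomial $N\ge n$. No learned map does better if its sampling variance per coordinate is below a small constant. This holds even for a scalar observation, where SIR has the dimension-free error $O(N^{-1/2})$. When $\log N$ is below the mutual information by a constant factor, no algorithm that outputs a probability measure does better, so the OT method is minimax optimal there. Both lower bounds follow from one structural result: an algorithm that beats $r_N$ must, for some prior, output near-copies of its particles.

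## 1. Introduction

A nonlinear filter alternates between propagating a distribution through the dynamics and conditioning it on a new observation. We ask how well the second step can be carried out from particles. Consider a state $X\sim\pi$ in $\mathbb R^n$, an observation $Y\sim h(\cdot\mid X)$ in $\mathbb R^m$, and particles $X^1,\dots,X^N\overset{\text{i.i.d.}}{\sim}\pi$ independent of $(X,Y)$. The likelihood $h$ is known and the prior $\pi$ is not. The task is to approximate the posterior $\mathcal B_Y(\pi)$, where

$$\mathcal B_y(\pi):=\frac{h(y\mid\cdot)\,\pi}{\int h(y\mid x)\,d\pi(x)}.$$

The SIR particle filter (Gordon et al., 1993) uses $\pi^{(\mathrm{SIR})}:=\mathcal B_Y(\frac1N\sum_i\delta_{X^i})$. Its weights degenerate unless $N$ is exponential in the information carried by the observation (Bengtsson et al., 2008; Chatterjee & Diaconis, 2018).

Transport filters avoid weights by moving the particles with a learned map (Spantini et al., 2022; Taghvaei & Hosseini, 2022). The OT method of Al-Jarrah et al. (2024) solves an empirical version of $\max_f\min_TJ(f,T)$, where

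$$J(f,T):=\mathbb E\Big[f(X,Y)-f(T(\overline X,Y),Y)+\tfrac12\|T(\overline X,Y)-\overline X\|^2\Big]\tag{1}$$

and $\overline X\sim\pi$ is independent of $(X,Y)$. At the population optimum $(f_\pi,T_\pi)$, the map $T_\pi(\cdot,y)$ is the Brenier map from $\pi$ to $\mathcal B_y(\pi)$. The optimality gap of a pair is

$$\epsilon(f,T):=\Big[J(f,T)-\min_SJ(f,S)\Big]+\Big[J(f_\pi,T_\pi)-\min_SJ(f,S)\Big].$$

Errors are measured in the metric

$$d(\mu,\nu):=\sup_{g\in\mathcal G}\sqrt{\mathbb E|\mu(g)-\nu(g)|^2}$$

on random measures, where $\mathcal G$ is the set of $1$-Lipschitz functions bounded by one. Al-Jarrah et al. (2024, Props. 2.4 and 2.7) prove that if $\frac12\|x\|^2-f(x,y)$ is $\alpha$-strongly convex in $x$ for all $y$, then

$$d\big(T(\cdot,Y)_\#\pi,\mathcal B_Y(\pi)\big)^2\le\mathbb E\|T(\overline X,Y)-T_\pi(\overline X,Y)\|^2\le\frac4\alpha\,\epsilon(f,T).\tag{2}$$

They contrast (2) with an exponential lower bound for SIR, and leave the bias and variance of the gap to future work.

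There are two ways in which one might improve on this result. The gap might decay polynomially in $N$ for regular priors. Alternatively, (2) might be very loose, because $d$ is a weak metric: an empirical measure has $d$-error at most $N^{-1/2}$ in every dimension. We rule out both in high dimensions. The governing rate, for priors with $s$ derivatives, is

$$r_N:=k_N^{-(s+1)/2},\qquad k_N:=1+\frac{\log N}{\log(e+n/\log N)}.\tag{3}$$

For $N=n^a$ and $n\to\infty$, it tends to the positive constant $(1+a)^{-(s+1)/2}$.

Our contributions, for the prior class of Sec. 2.1 and $\log N\le An$, are threefold.

1. We show that accuracy beyond $r_N$ forces an algorithm to copy its particles (Prop. 2.1).
2. For linear Gaussian observations, we deduce two lower bounds. One covers learned maps that concentrate around a non-random map (Prop. 2.2). The other covers all algorithms when $\log N$ is a constant factor below the mutual information $\mathcal I$ (Prop. 2.3).
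3. We prove that the OT method attains $r_N$ in the same model (Prop. 2.4).

With the bounds for SIR in Props. 2.3 and 2.5, this gives the following worst-case errors for fixed $\tau\in(0,1)$ and large $n$.

| | $\log N\le(1-\tau)\mathcal I$ | $(1+\tau)\mathcal I\le\log N\le An$ |
|---|---|---|
| SIR | $\asymp1$ | $\le CN^{-c}$ |
| Best concentrated map (attained by OT) | $\asymp r_N$ | $\asymp r_N$ |
| Best probability-valued algorithm | $\asymp r_N$ | $\le CN^{-c}$ |

## 2. Limits of the OT methodology

### 2.1 Conditioning from particles

Throughout, $n\ge4$, $N\ge2$ and $\gamma:=N(0,I_n)$. The observation is

$$Y=H(X)+\lambda W,\qquad W\sim N(0,I_m),$$

with $\lambda>0$ and a $1$-Lipschitz map $H$. In the *linear model*, $H(x)=(x(1),\dots,x(m))$ for some $1\le m\le n$. Its mutual information under the prior $\gamma$ is $\mathcal I:=m\mathcal I_1$, where $\mathcal I_1:=\frac12\log(1+\lambda^{-2})$.

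Fix an integer $s\ge2$. The class $\mathcal P$ consists of the probability measures $\pi=w\gamma$ with $w\in C^s$ and

$$\|\nabla^j(w-1)(x)\|\le\tfrac18,\qquad x\in\mathbb R^n,\quad j=0,\dots,s,\tag{4}$$

where tensors carry the Euclidean norm. These priors are strongly log-concave. Constants $c,C>0$ depend only on $s$, $\lambda$ and the parameters $A,\tau,\theta$ of a statement, never on $n$, $m$ or $N$.

A *conditioning rule* computes a probability measure $\widehat\pi$ measurably from the particles, $Y$, and independent auxiliary randomness. It may evaluate and simulate the likelihood at will. Let $Z$ be one draw from $\widehat\pi$. By Jensen's inequality, the *averaged error* satisfies

$$\overline d(\pi):=d\big(\mathrm{Law}(Z\mid Y),\mathcal B_Y(\pi)\big)\le d\big(\widehat\pi,\mathcal B_Y(\pi)\big).\tag{5}$$

A *transport rule* learns a map $\widehat T$ from the particles and auxiliary randomness. Its output $\widehat\pi$ is either

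$$\widehat T(\cdot,Y)_\#\pi\qquad\text{or}\qquad\frac1N\sum_{i=1}^N\delta_{\widehat T(X^i,Y)}.\tag{6}$$

Al-Jarrah et al. analyze the first and implement the second. Our results cover both. A draw is $Z=\widehat T(\overline X,Y)$, where $\overline X$ is a fresh sample in the first case and a uniformly chosen particle in the second. We call the rule *$c$-concentrated* if, for each $\pi\in\mathcal P$, some non-random map $S_\pi$ satisfies

$$\mathbb E\|\widehat T(\overline X,Y)-S_\pi(\overline X,Y)\|^2\le cn.\tag{7}$$

This asks only for a small constant error per coordinate. The map $S_\pi$ may be the Brenier map, the Knothe–Rosenblatt map, the identity, or any other map. Some condition of this kind is needed, since an unrestricted map can imitate resampling.

### 2.2 Accuracy forces copying

For a positive semidefinite matrix $M$, write $\|x\|_M^2:=x^\top Mx$.

**Proposition 2.1.** *Let $H$ be $1$-Lipschitz, $\log N\le An$ and $\theta\in(0,1)$. There is $c>0$ such that the following holds for every $M\succeq0$ with $\operatorname{tr}M\le1$. If a conditioning rule has $\overline d(\pi)\le c\,r_N$ for all $\pi\in\mathcal P$, then for some $\pi=w\gamma\in\mathcal P$ with $|w-1|\le\theta$,*

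$$\mathbb P\Big(\min_{i\le N}\|Z-X^i\|_M\le\theta\Big)\ge1-\theta.\tag{8}$$

For $M=I_n/n$, the draw lies within $\theta\sqrt n$ of a particle. Independent samples are about $\sqrt{2n}$ apart.

*Proof sketch.* We hide in the prior a random feature of degree proportional to $k_N$, which $N$ samples cannot learn. The true posterior remains correlated with this feature. Gaussian integration by parts shows that $Z$ can be correlated with it only through its overlaps with individual particles. These overlaps sum to at most about one, and accuracy requires nearly all of that amount. The details are in Appendix B.2. ∎

### 2.3 Lower bounds

**Proposition 2.2.** *Consider the linear model with any $1\le m\le n$, and let $\log N\le An$. There is $c\in(0,1)$ such that every $c$-concentrated transport rule satisfies*

$$\sup_{\pi\in\mathcal P}d\big(\widehat\pi,\mathcal B_Y(\pi)\big)\ge c\,r_N.$$

*Moreover, every learned pair $(\widehat f,\widehat T)$ for which $\frac12\|x\|^2-\widehat f(x,y)$ is $\alpha$-strongly convex in $x$ satisfies*

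$$\sup_{\pi\in\mathcal P}\frac4\alpha\,\mathbb E\,\epsilon(\widehat f,\widehat T)\ge c^2r_N^2.$$

*Proof sketch.* A concentrated map rarely sends $\overline X$ near another particle. By Prop. 2.1, it must then leave $\overline X$ nearly in place, so its output ignores $Y$. See Appendix B.3. ∎

**Proposition 2.3.** *Consider the linear model, and let $\log N\le(1-\tau)\mathcal I$ with $\tau\in(0,1)$. Then every conditioning rule satisfies*

$$\sup_{\pi\in\mathcal P}d\big(\widehat\pi,\mathcal B_Y(\pi)\big)\ge c\,r_N.$$

*In the same regime, SIR has error at least $c$ for $\pi=\gamma$.*

*Proof sketch.* A near-copy of one of $N$ points carries too little information about $Y$ to be a posterior draw. See Appendix B.4. ∎

### 2.4 Empirical OT attains the rate

Use half of the particles as the $X^i$ and the other half as the $\overline X^i$, and simulate $Y^i\sim h(\cdot\mid X^i)$. Let $J^{(N)}$ be the average of the integrand of (1) over these $\lfloor N/2\rfloor$ triples. Let $(\widehat f,\widehat T)$ solve

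$$\max_{f\in\mathcal F}\min_{T\in\mathcal T}J^{(N)}(f,T).\tag{9}$$

**Proposition 2.4.** *In the linear model, there are finite classes $\mathcal F,\mathcal T$, depending only on $(n,m,N,s,\lambda)$, with the following properties. Every $f\in\mathcal F$ meets the convexity assumption of (2) with $\alpha=\sqrt{5/7}$. For every $\pi\in\mathcal P$ and both outputs in (6),*

$$\mathbb E\,\epsilon(\widehat f,\widehat T)\le Cr_N^2,\qquad\mathbb E\|\widehat T(\overline X,Y)-T_\pi(\overline X,Y)\|^2\le Cr_N^2,\qquad d\big(\widehat\pi,\mathcal B_Y(\pi)\big)\le Cr_N.$$

*Proof sketch.* Using the optimal pair of a wrong prior costs a gap of at most a squared negative Sobolev distance, with a dimension-free constant. We take the optimal pairs of a net of $\mathcal P$. The bias is then $O(r_N^2)$ and the variance term is $O(N^{-1/3})$. See Appendix B.5. ∎

This rule is $c$-concentrated for large $n$. Hence (2) is sharp for it, up to a constant, in the worst case over $\mathcal P$ when $\log N\le An$.

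### 2.5 Comparison with SIR

Part (a) below is a standard importance sampling estimate (cf. Agapiou et al., 2017; Chatterjee & Diaconis, 2018), included to complete the table.

**Proposition 2.5.** *Consider the linear model and $\pi\in\mathcal P$.*

*(a) SIR has error at most $Ce^{\mathcal I}/\sqrt N$. If $\log N\ge(1+\tau)\mathcal I$, its error is at most $CN^{-c}$.*

*(b) A reweighting of the particles with signed weights, which does not depend on $\pi$, has error at most $Ce^{-ck_N}$.*

The proof is in Appendix B.6. Part (b) shows that the obstruction in Prop. 2.3 is positivity. Each posterior expectation can be estimated with error $e^{-ck_N}$, but not even one posterior draw can be produced with error much below $k_N^{-(s+1)/2}$. A reduction to hypothesis testing that applies equally to signed outputs therefore cannot prove Prop. 2.3.

## 3. Two examples

Take $s=2$ and fix $\lambda$.

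**Example 3.1 (All coordinates observed).** Let $m=n\to\infty$ and fix a small target accuracy $\delta$. SIR needs $e^{\Omega(n)}$ particles. The OT method succeeds with $n^{C\delta^{-2/3}}$ particles, and no conditioning rule succeeds on all of $\mathcal P$ with $n^{c\delta^{-2/3}}$. Transport thus removes the exponential dependence on $n$, but the degree of the remaining polynomial must grow like $\delta^{-2/3}$.

**Example 3.2 (One coordinate observed).** Let $Y=X(1)+\lambda W$. SIR has error $C/\sqrt N$ in every dimension. Every $c$-concentrated transport rule with $N=n^a$ has worst-case error bounded away from zero, so it obeys no bound of the form $Cn^{a_1}N^{-a_2}$ with $a_2>0$. Even with $e^n$ particles its error is at least $cn^{-3/2}$, which SIR reaches with $O(n^3)$ particles.

## 4. Comparison with existing bounds

**Transport filters.** Al-Jarrah et al. (2025) bound the error of conditional Brenier maps, and of an idealized filter, by $N^{-1/4}$ or $(\log N/N)^{1/2}$ plus an approximation bias. Their constants depend on the function class. Props. 2.2 and 2.4 give the best balance of these terms over $\mathcal P$, with explicit dependence on the dimension.

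**Strong losses.** Minimax lower bounds are known for OT maps in $L^2$ (Hütter & Rigollet, 2021), for densities in Wasserstein distance (Niles-Weed & Berthet, 2022), and for arbitrary valid transport maps (Balakrishnan, 2026). The closest work in high dimensions is Baliga (2026), who finds sample sizes $\binom{n+k}{k}^{\Theta(1)}$ for learning well-conditioned laws and their scores. That work uses a Gaussian field with covariance $\cos^k\angle(x,z)$; we use such a field with an added locality factor. Bounds in strong losses do not transfer to $d$, in which the empirical measure is already accurate. Our main contribution is the lower bound in $d$, together with the copying mechanism behind it.

**Copying.** Bickel & Ritov (2003) study when a density estimator can give root-$N$ plug-in estimates for many functionals. The averaged error (5) is a weak-metric version of the single-output criterion of Raskhodnikova et al. (2021). The preprint *Copying Up to Coincidence* (2026) uses that criterion, in total variation, to quantify the cost of forbidding copies. Step 3 of Appendix B.2 adapts the fingerprinting and score-attack arguments of differential privacy (Bun et al., 2014; Cai et al., 2023). Step 3 of Appendix B.5 follows the stability argument of Manole et al. (2024).

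## 5. Concluding remarks and limitations

In the model studied here, the mutual information decides the comparison between the two methods. Below it, the OT method is minimax optimal and SIR fails. Above it, SIR converges polynomially, while concentrated maps remain at the rate $r_N$.

The results have several restrictions.

- They concern one conditioning step with independent particles, as in Prop. 2.7 of Al-Jarrah et al. (2024).
- The lower bounds require $\log N=O(n)$ and finite smoothness. They do not exclude faster rates under sparsity, low intrinsic dimension or analyticity.
- The test function that exposes the error depends on the prior, as $d$ allows. A fixed statistic such as the mean may be estimated better.
- The classes in Prop. 2.4 are nets. We make no claim about training time or specific network architectures.

## A. Preliminaries

### A.1 Preliminaries on Gaussian analysis

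For $u\in L^2(\gamma)$, let $u_j$ be its Hermite component of degree $j$ and $\|u\|_2$ its norm. Let $G,V\sim\gamma$ be independent. For $r\in(0,1)$, put $G_r:=rG+\sqrt{1-r^2}\,V$ and $U_ru(x):=\mathbb E\,u(rx+\sqrt{1-r^2}\,V)$. We use four standard facts.

- **(G1)** $U_ru=\sum_jr^ju_j$, and $\mathbb E[u(G)u(G_r)]=\sum_jr^j\|u_j\|_2^2$.
- **(G2)** $\|\nabla^jU_ru(x)\|\le\sqrt{j!}\,(1-r^2)^{-j/2}\sup|u|$. This follows by differentiating the Gaussian kernel and applying Bessel's inequality.
- **(G3)** $\gamma(\|\nabla^su\|^2)=\sum_jj(j-1)\cdots(j-s+1)\|u_j\|_2^2$.
- **(G4)** If $\gamma(u)=0$, set $\|u\|_{-1}^2:=\sum_{j\ge1}\|u_j\|_2^2/j$ and $F_u:=\sum_{j\ge1}\nabla u_j/j$. Then $\gamma(\|F_u\|^2)=\|u\|_{-1}^2$, and $\gamma(u\psi)=\gamma(F_u\cdot\nabla\psi)$ for $\psi\in H^1(\gamma)$. For Lipschitz $u$, we have $F_u=\int_0^1U_r\nabla u\,dr$, so $\|F_u\|\le\mathrm{Lip}(u)$ pointwise.

Let $Q$ be the law of $Y$ under the prior $\gamma$, and let $\gamma_y:=\mathcal B_y(\gamma)$. Under $\pi=w\gamma\in\mathcal P$, the observation has density $\gamma_y(w)\in[\frac78,\frac98]$ with respect to $Q$, and $\mathcal B_y(\pi)=w\gamma_y/\gamma_y(w)$.

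Let $\gamma(u)=0$, let $\varphi$ be Lipschitz, and set $R_y:=F_u\cdot\nabla_x\log h(y\mid\cdot)$. Then

$$\gamma_y(u\varphi)=\gamma_y(F_u\cdot\nabla\varphi)+\gamma_y(\varphi R_y),\qquad\int\gamma_y(R_y^2)\,dQ(y)\le\lambda^{-2}\|u\|_{-1}^2.\tag{10}$$

The identity is (G4) with $\psi=\varphi\,h(y\mid\cdot)$. The inequality holds because $R_Y(X)=\lambda^{-1}W^\top\nabla H(X)F_u(X)$, where $W$ is independent of $X\sim\gamma$ and $\|\nabla H\|_{\mathrm{op}}\le1$ a.e.

### A.2 Preliminaries on OT

**Contraction** (Caffarelli, 2000; Chewi & Pooladian, 2023). Let $e^{-V_1}$ and $e^{-V_2}$ be probability densities on $\mathbb R^n$ with $\nabla^2V_1\preceq a_1I_n$ and $\nabla^2V_2\succeq a_2I_n\succ0$. The Brenier map from the first to the second is $\sqrt{a_1/a_2}$-Lipschitz.

**Sobolev comparison** (Peyre, 2018). For probability measures $\mu$ and $\nu$,

$$W_2(\mu,\nu)\le2\sup\big\{\mu(\varphi)-\nu(\varphi):\ \mu(\|\nabla\varphi\|^2)\le1\big\}.\tag{11}$$

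We apply (11) only when both measures are within constant factors of one Gaussian. By density, Lipschitz $\varphi$ then suffice.

## B. Proofs of the theoretical results

### B.1 A lemma on angles

For an integer $k\ge1$ and $x,z\neq0$, put $K(x,z):=\cos^{2k}\angle(x,z)$. The mean $\mu_k:=\gamma(K(\cdot,z))$ does not depend on $z$.

**Lemma B.1.**

*(a) For $A>0$ and $\zeta\in(0,1)$ there is $C_0$ such that $N^2\mu_k\le\zeta^2$ whenever $\log N\le An$ and $k\ge C_0k_N$.*

*(b) If $x^1,\dots,x^N$ are independent with densities at most $B$ relative to $\gamma$, then $\sup_z\sum_iK(z,x^i)\le1+\Delta$, where $\Delta\ge0$ and $\mathbb E\Delta\le N\sqrt{B\mu_k}$.*

*(c) $1-2k(1-r^2)/r^2\le\mathbb EK(G,G_r)\le(k(1-r^2))^{-1/2}$.*

*Proof.* (a) We have $\mu_k=\prod_{j=1}^k\frac{2j-1}{n+2j-2}$, so

$$\log(1/\mu_k)\ge\Sigma_k:=\sum_{j=1}^k\log\Big(1+\frac n{4j}\Big).$$

Since $N\ge2$, it suffices to show $\Sigma_k\ge b\log N$ for $b:=2+2\log_2(1/\zeta)$. Let $t:=n/\log N$.

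For every real $0<u\le k$, we have $\Sigma_k\ge u\log(1+\frac n{4u})$. Take $C_0\ge2b$ and $u=2b(k_N-1)\le2b\log N$. This gives

$$\Sigma_k\ge2b\log N\cdot\frac{\log(1+t/(8b))}{\log(e+t)},$$

which is enough when $t\ge t_0(b)$.

If $t<t_0$, then $k_N\ge n/(t_0\log(e+t_0))$. For any prescribed integer $l_0$, a large $C_0$ then gives $k\ge l_0n$. Hence $\Sigma_k\ge n\sum_{l\le l_0}\log(1+\frac1{4l})$, which exceeds $Abn\ge b\log N$ for large $l_0$.

(b) Let $\Phi(x):=(x/\|x\|)^{\otimes k}$, so that $K(z,x)=\langle\Phi(z),\Phi(x)\rangle^2$. The sum is at most the largest eigenvalue of the Gram matrix of the unit vectors $\Phi(x^i)$. That eigenvalue is at most $1+\Delta$, where $\Delta^2:=\sum_{i\ne j}K(x^i,x^j)$. Finally, $\mathbb E\Delta^2\le BN^2\mu_k$.

(c) Let $S:=\sin\angle(G,G_r)$. The distance from $rG$ to the line spanned by $G_r$ is $r\|G\|S$, and it is at most $\sqrt{1-r^2}\|V\|$. Thus $\mathbb ES^2\le\frac{1-r^2}{r^2}\cdot\frac n{n-2}$. The lower bound follows from $K\ge1-kS^2$.

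For the upper bound, $K\le e^{-kS^2}\le(2ek)^{-1/2}/S$. Also $S=\sqrt{1-r^2}\|V_\perp\|/\|G_r\|$, where $V_\perp$ is the component of $V$ orthogonal to $G$. By Cauchy–Schwarz, $\mathbb E[\|G_r\|/\|V_\perp\|]\le\sqrt{n/(n-3)}\le2$. ∎

### B.2 Proof of Proposition 2.1

**Step 1: A random prior.** Set $\zeta:=\theta^5/2000$. By Lemma B.1(a), we can choose an integer $1\le k\le Ck_N$ with

$$N^2\mu_k\le\zeta^2,\qquad2(1+2\lambda^{-2})k^{-1/2}\le\zeta.\tag{12}$$

Define

$$\sigma^2:=\zeta/k,\qquad\rho:=\sqrt{1-\sigma^2},\qquad\eta:=\frac{\sigma^s}{16\sqrt{s!}}.$$

The kernel $\kappa(x,z):=K(x,z)e^{-\|x-z\|_M^2}$ is smooth and positive semidefinite on $\mathbb R^n\setminus\{0\}$. It takes values in $[0,1]$ and equals one on the diagonal. Let $\xi$ be a continuous centered Gaussian field with covariance $\kappa$, and put

$$q:=\sin(\sqrt\zeta\,\xi),\qquad v:=U_\rho q,\qquad w_\xi:=1+\eta\,(v-\gamma(q)),\qquad\pi_\xi:=w_\xi\gamma.$$

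For every $\xi$, we have $\gamma(w_\xi)=1$ and $|w_\xi-1|\le2\eta\le\zeta$. By (G2), $\pi_\xi\in\mathcal P$ and $\sigma v\in\mathcal G$. Since $\sigma\eta$ is a constant multiple of $k^{-(s+1)/2}$, we may choose $c$ so that the hypothesis implies

$$\overline d(\pi_\xi)\le\tfrac12\sigma\eta\zeta^2\quad\text{for every }\xi.\tag{13}$$

Until the last paragraph of the proof, we work in the following experiment. Draw $\xi$, and then draw the particles from $\pi_\xi$. Independently draw $Y\sim Q$, and run the rule to obtain $Z$. For fixed $\xi$, this changes only the marginal law of $Y$. With fresh independent $V^0,\dots,V^N\sim\gamma$, set

$$\widetilde Z:=\rho Z+\sigma V^0,\qquad\widetilde X^i:=\rho X^i+\sigma V^i.$$

**Step 2: An accurate draw is correlated with the feature.** The Gaussian characteristic function gives

$$\mathbb E[q(x)q(z)]=e^{-\zeta}\sinh(\zeta\kappa(x,z))\in\big[(1-\zeta)\zeta\kappa(x,z),\ \zeta\kappa(x,z)\big].\tag{14}$$

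Take $r=\rho^2$. Lemma B.1(c) gives $\mathbb EK(G,G_r)\ge1-5\zeta$, and $\mathbb E\|G-G_r\|_M^2\le2\zeta$. Hence $\mathbb E\kappa(G,G_r)\ge1-7\zeta$. By (G1) and (14),

$$\mathbb E\,\gamma(v^2)=\mathbb E[q(G)q(G_r)]\ge\zeta(1-8\zeta).$$

Next, (10) with $u=v-\gamma(v)$ and $\varphi=1$ gives

$$\int\gamma_y(v)^2\,dQ\le\gamma(v)^2+\lambda^{-2}\|u\|_{-1}^2\le(1+2\lambda^{-2})\int_0^1\sum_{j\ge0}r^j\|q_j\|_2^2\,dr.$$

By (G1), (14) and Lemma B.1(c), the last integral has expectation at most $2\zeta k^{-1/2}$. With (12), this gives $\mathbb E\,\gamma_Y(v)^2\le\zeta^2$. Therefore $\mathbb E\operatorname{Var}_{\gamma_Y}(v)\ge\zeta(1-9\zeta)$.

Bayes' rule reads

$$\mathcal B_y(\pi_\xi)(v)=\gamma_y(v)+\eta\,\frac{\operatorname{Var}_{\gamma_y}(v)}{\gamma_y(w_\xi)}.$$

The first term is odd in $\xi$, so it has mean zero. Hence $\mathbb E\,\mathcal B_Y(\pi_\xi)(v)\ge\eta\zeta(1-10\zeta)$.

Apply (13) to the test function $\sigma v$. Changing the law of $Y$ to $Q$ costs a factor of at most $\sqrt{8/7}<2$, so

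$$\mathbb E\,q(\widetilde Z)=\mathbb E\,v(Z)\ge\eta\zeta(1-11\zeta).\tag{15}$$

**Step 3: Correlation comes only from overlaps.** Fix $z\neq0$ and points $x^1,\dots,x^N$, and let $L:=\prod_iw_\xi(x^i)$. Write $\xi=t\,\kappa(z,\cdot)+\xi'$, where $t:=\xi(z)\sim N(0,1)$ is independent of $\xi'$. With $\xi'$ fixed, $|\partial_tq|\le\sqrt\zeta\,\kappa(z,\cdot)$. Thus

$$|\partial_tL|\le L\cdot\frac{\eta\sqrt\zeta}{1-\zeta}\sum_{i=1}^N\Big(U_\rho[\kappa(z,\cdot)](x^i)+\mu_k\Big).$$

The function $t\mapsto q(z)=\sin(\sqrt\zeta\,t)$ is centered and $\sqrt\zeta$-Lipschitz. By (G4) in the variable $t$, we get $\mathbb E[q(z)L]\le\sqrt\zeta\,\mathbb E|\partial_tL|$. Dividing by $\mathbb EL$ and using $N\mu_k\le\zeta$ yields

$$\mathbb E[q(z)\mid X^1,\dots,X^N]\le\frac{\eta\zeta}{1-\zeta}\Big(\sum_iU_\rho[\kappa(z,\cdot)](X^i)+\zeta\Big).$$

Given the particles, $\widetilde Z$ is independent of $\xi$, and it is nonzero almost surely. We may therefore substitute $z=\widetilde Z$ and take expectations. Comparing with (15),

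$$\mathbb E\sum_i\kappa(\widetilde Z,\widetilde X^i)\ge1-13\zeta.\tag{16}$$

**Step 4: Full overlap means copying.** Let $D:=\min_i\|Z-X^i\|_M$. For $0\le i\le N$, let $E_i:=\{\sigma\|V^i\|_M>\theta/8\}$. Markov's inequality gives $p:=\mathbb P(E_i)\le64\zeta/\theta^2$.

If $D>\theta$ and neither $E_0$ nor $E_i$ occurs, then $\|\widetilde Z-\widetilde X^i\|_M\ge\rho\theta-\theta/4\ge\theta/2$. Since $e^{-\theta^2/4}\le1-\theta^2/8$,

$$\kappa(\widetilde Z,\widetilde X^i)\le K(\widetilde Z,\widetilde X^i)\,(\chi+\mathbf 1_{E_i}),\qquad\chi:=1-\tfrac{\theta^2}8\mathbf 1_{D>\theta}+\mathbf 1_{E_0}\in[0,2].$$

Given $\xi$, the points $\widetilde X^i$ are independent with density $U_\rho w_\xi\le9/8$. Lemma B.1(b) and (12) give

$$\mathbb E\Big[\chi\sum_iK(\widetilde Z,\widetilde X^i)\Big]\le\mathbb E\chi+2\mathbb E\Delta\le1-\tfrac{\theta^2}8\mathbb P(D>\theta)+p+4\zeta.$$

For the remaining term, assume $p>0$. Let $V_*^1,\dots,V_*^N$ be fresh independent vectors with the law of $V^1$ conditioned on $E_1$. Given $\xi$, the points $\rho X^i+\sigma V_*^i$ are independent with densities at most $9/(8p)$. Since $V^i$ is independent of $(\widetilde Z,X^i)$, the same lemma gives

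$$\sum_i\mathbb E\big[K(\widetilde Z,\widetilde X^i)\mathbf 1_{E_i}\big]=p\,\mathbb E\sum_iK(\widetilde Z,\rho X^i+\sigma V_*^i)\le p+2\zeta.$$

Combining these bounds with (16),

$$\mathbb P(D>\theta)\le\frac8{\theta^2}(19\zeta+2p)\le\frac{1176\,\zeta}{\theta^4}\le0.6\,\theta.$$

Some realization of $\xi$ satisfies the same bound. Restoring the true law of $Y$ multiplies the probability by at most $9/8$. This proves (8) for $\pi=\pi_\xi$. ∎

### B.3 Proof of Proposition 2.2

Regard $Z=\widehat T(X^{i_0},Y)$ as the draw of a conditioning rule. For the first output in (6), this rule has $N+1$ particles and $i_0=N+1$. For the second, it has $N$ particles and $i_0$ is uniform. In both cases (5) holds. Also $\log(N+1)\le2An$ and $k_{N+1}\le4k_N$.

Let $\theta$ be small in terms of $A$ and $\lambda$, and let $c\le\theta^3$ be small enough for Prop. 2.1 to apply. Suppose the error is at most $c\,r_N$ on $\mathcal P$. Apply Prop. 2.1 with $M=\frac12(I_n/n+e_1e_1^\top)$. Under the resulting prior $\pi$, each of the following events has probability at least $1-\theta$.

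1. Some $j$ satisfies $\|Z-X^j\|\le2\theta\sqrt n$ and $|Z(1)-X^j(1)|\le2\theta$. This follows from (8).
2. $\|Z-S_\pi(X^{i_0},Y)\|\le\theta\sqrt n$. This follows from (7) and Markov's inequality.
3. $\|X^j-S_\pi(X^{i_0},Y)\|>3\theta\sqrt n$ for all $j\ne i_0$.

For the third event, note that $\gamma$ gives mass at most $(t\sqrt e)^n$ to any ball of radius $t\sqrt n$, by bounding its density by its maximum. Given $i_0$, the other particles are independent of $(X^{i_0},Y)$. The failure probability is thus at most $\frac98N(5\theta)^n\le\frac98(5e^A\theta)^n\le\theta$.

When all three events hold, $j=i_0$. Hence $|Z(1)-X^{i_0}(1)|\le2\theta$ with probability at least $1-3\theta$.

Take $g(x):=\tanh x(1)\in\mathcal G$. Then $\mathbb E|g(Z)-g(X^{i_0})|\le8\theta$. Moreover, $X^{i_0}$ is independent of $Y$, and $|\pi(g)|\le\theta$ because $|w-1|\le\theta$. It follows that

$$\mathbb E[\operatorname{sgn}(Y(1))\,g(Z)]\le9\theta,\qquad\mathbb E[\operatorname{sgn}(Y(1))\,g(X)]\ge c_\lambda-\theta,$$

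where $c_\lambda>0$ is the value of the second expectation under the prior $\gamma$. The two expectations differ by at most $\overline d(\pi)\le\theta$. This is a contradiction once $11\theta<c_\lambda$.

For the second claim, suppose $\sup_\pi\frac4\alpha\mathbb E\,\epsilon(\widehat f,\widehat T)<c^2r_N^2$. Apply (2) conditionally on the training data. The rule with the first output in (6) is then $c$-concentrated, with $S_\pi=T_\pi$, and its worst-case error is below $c\,r_N$. This contradicts the first claim. ∎

### B.4 Proof of Proposition 2.3

The information density of one coordinate under $\gamma$ is

$$\iota(x,y):=\mathcal I_1-\frac{(y-x)^2}{2\lambda^2}+\frac{y^2}{2(1+\lambda^2)}.$$

Let $[x]$ denote clipping to $[-R,R]$. Choose $R=R(\tau,\lambda)\ge1$ so that $\mathbb E\,\iota([X(1)],Y(1))\ge(1-\tau/2)\mathcal I_1$ under $\gamma$. Define

$$\Gamma(x,y):=\frac1m\sum_{j\le m}\iota([x(j)],y(j)),\qquad\|x\|_M^2:=\frac1m\sum_{j\le m}x(j)^2.$$

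We claim that, for small $\theta=\theta(\tau,\lambda)$, no rule and prior in $\mathcal P$ satisfy all three of the conditions $|w-1|\le\theta$, $\overline d(\pi)\le\theta$ and (8). Suppose they do.

The first condition gives $\mathbb E\Gamma(X,Y)\ge(1-\tau/2)\mathcal I_1-C\theta$.

The function $\Gamma$ depends on $x$ only through the terms $y(j)[x(j)]$ and $[x(j)]^2$. Both $[x(j)]/R$ and $[x(j)]^2/(2R^2)$ lie in $\mathcal G$. By Cauchy–Schwarz, the second condition gives $\mathbb E\Gamma(Z,Y)\ge\mathbb E\Gamma(X,Y)-C\theta$.

Next,

$$|\Gamma(z,y)-\Gamma(x,y)|\le C\big(1+\|y\|/\sqrt m\big)\min\{1,\|z-x\|_M\}.$$

So (8) gives $\mathbb E\Gamma(Z,Y)\le\mathbb E\max_i\Gamma(X^i,Y)+C\sqrt\theta$.

Finally, $\int e^{m\Gamma(x,y)}dQ(y)=1$ for every $x$. The observation is independent of the particles and has density at most $1+\theta$ relative to $Q$. By Jensen's inequality,

$$m\,\mathbb E\max_i\Gamma(X^i,Y)\le\log\sum_i\mathbb Ee^{m\Gamma(X^i,Y)}\le\log N+\theta.$$

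Together, these bounds give $(1-\tau/2)\mathcal I_1\le(1-\tau)\mathcal I_1+C\sqrt\theta$, which fails for small $\theta$. This proves the claim.

Now suppose a rule has error at most $c\,r_N$ on $\mathcal P$, with $c\le\theta$ small. Prop. 2.1 with $A=\mathcal I_1$ provides a prior satisfying all three conditions, which is impossible. For SIR and $\pi=\gamma$, the first and third conditions hold automatically, so $\overline d(\gamma)>\theta$. ∎

### B.5 Proof of Proposition 2.4

**Step 1: Regularity.** By (4), $\|\nabla^2\log w\|_{\mathrm{op}}\le\frac17+\frac1{49}<\frac16$. The Hessian of the negative log-density therefore has spectrum in $[\frac56,\frac76]$ for the prior, and in $[\frac56,\frac76+\lambda^{-2}]$ for each posterior.

Apply the contraction theorem in both directions. The map $T_\pi(\cdot,y)$ is $\alpha^{-1}$-Lipschitz with $\alpha=\sqrt{5/7}$. Its inverse is $\beta$-Lipschitz with $\beta=\beta(\lambda)$. This inverse is the gradient of $\phi_\pi(\cdot,y):=\frac12\|\cdot\|^2-f_\pi(\cdot,y)$, so $\phi_\pi(\cdot,y)$ is $\alpha$-strongly convex and $\beta$-smooth.

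**Step 2: Stability of Bayes' rule.** Let $\pi=w\gamma$ and $\pi'=w'\gamma$ lie in $\mathcal P$, with posteriors $\nu_y$ and $\nu_y'$. Put $u:=w-w'$. We show that

$$W_2^2(\pi,\pi')+\int W_2^2(\nu_y,\nu_y')\,dQ(y)\le C\|u\|_{-1}^2.\tag{17}$$

The bound on the first term follows from (11) and (G4).

For the second, take a Lipschitz $\varphi$ with $\nu_y(\|\nabla\varphi\|^2)\le1$, normalized so that $\nu_y'(\varphi)=0$. The measures $\nu_y$, $\nu_y'$ and $\gamma_y$ are within constant factors of each other, and $\gamma_y$ is Gaussian with covariance at most $I_n$. The Gaussian Poincaré inequality gives

$$\gamma_y(\varphi^2)\le C\operatorname{Var}_{\nu_y'}(\varphi)\le C\operatorname{Var}_{\gamma_y}(\varphi)\le C.$$

By (10) and Cauchy–Schwarz,

$$\nu_y(\varphi)-\nu_y'(\varphi)=\frac{\gamma_y(u\varphi)}{\gamma_y(w)}\le C\sqrt{\gamma_y(\|F_u\|^2)+\gamma_y(R_y^2)}.$$

Apply (11), square, and integrate over $Q$ to obtain (17).

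**Step 3: The gap of a wrong optimal pair.** Let $\pi$ be the true prior. Write $(f',T',\phi'):=(f_{\pi'},T_{\pi'},\phi_{\pi'})$, suppressing $y$. The point $z=T'(\bar x)$ satisfies $\nabla\phi'(z)=\bar x$, so it minimizes $\frac12\|z-\bar x\|^2-f'(z)$. Thus $T'$ minimizes $J(f',\cdot)$, and

$$\epsilon(f',T')=\tfrac12\mathbb EW_2^2(\pi,\nu_Y)-J(f',T').$$

For all $x,\bar x$ and $z=T'(\bar x)$,

$$\tfrac12\|x-\bar x\|^2-f'(x)+f'(z)-\tfrac12\|z-\bar x\|^2=\phi'(x)-\phi'(z)-\nabla\phi'(z)\cdot(x-z)\le\tfrac\beta2\|x-z\|^2.$$

Integrate this over a coupling of $\bar x\sim\pi$ and $x\sim\nu_y$ under which $(z,x)$ is optimally coupled. This gives $\epsilon(f',T')\le\frac\beta2\mathbb EW_2^2(T'_\#\pi,\nu_Y)$.

Since $T'_\#\pi'=\nu_y'$, we have $W_2(T'_\#\pi,\nu_y)\le\alpha^{-1}W_2(\pi,\pi')+W_2(\nu_y',\nu_y)$. By (17),

$$\epsilon(f_{\pi'},T_{\pi'})\le C\|w-w'\|_{-1}^2.\tag{18}$$

**Step 4: Bias.** Let $\ell:=\lfloor(k_N-1)/100\rfloor$. Then

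$$k_N\le101(\ell+1),\qquad\binom{n+\ell}\ell\le N^{1/12}.\tag{19}$$

To check the second bound for $\ell\ge1$, use $\log\binom{n+\ell}\ell\le\ell\log(e+en/\ell)$, whose right side increases with $\ell$. Put $\Lambda:=\log(e+n/\log N)\ge1$. At $\ell=\log N/(100\Lambda)$, the logarithm is at most $\log(100e\Lambda)+\Lambda\le8\Lambda$, which gives the bound $0.08\log N$.

By (4) and (G3), every $w\gamma\in\mathcal P$ satisfies

$$\sum_{j>\ell}\|w_j\|_2^2/j\le C(\ell+1)^{-(s+1)}\le Cr_N^2.$$

If $\ell=0$, let $\mathcal P_0:=\{\gamma\}$. Otherwise, choose $\mathcal P_0\subset\mathcal P$ so that the truncations $\sum_{j\le\ell}w_j$ form a maximal $r_N$-separated set in $L^2(\gamma)$. These truncations lie in a unit ball of dimension at most $N^{1/12}$. Since $k_N\le1+\log N$,

$$\log|\mathcal P_0|\le N^{1/12}\log(3/r_N)\le CN^{1/6}.$$

In both cases, every density $w$ in the class is within $Cr_N$ of a density in $\mathcal P_0$ in the norm $\|\cdot\|_{-1}$. Define

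$$\mathcal F:=\{f_{\pi'}:\pi'\in\mathcal P_0\},\qquad\mathcal T:=\{T_{\pi'}:\pi'\in\mathcal P_0\}.$$

By (18), some $\pi'\in\mathcal P_0$ has $\epsilon(f_{\pi'},T_{\pi'})\le Cr_N^2$. If $\ell=0$, this is the only pair, and the gap bound is proved.

**Step 5: Variance.** Let $\ell\ge1$, so that $n\le N^{1/12}$ by (19). The maps $T_{\pi'}(\cdot,y)$ and $\nabla\phi_{\pi'}(\cdot,y)$ are $C$-Lipschitz. They transport between measures with first moments at most $C(\sqrt n+\|y\|)$, so their values at the origin obey the same bound.

Hence, on $\mathcal F\times\mathcal T$, the integrand of (1) is at most $C(n+\|X\|^2+\|\overline X\|^2+\|Y\|^2)$ in absolute value. Its sub-exponential norm is at most $Cn$. Let $\Delta_N:=\max_{\mathcal F\times\mathcal T}|J^{(N)}-J|$. Bernstein's inequality and a union bound give

$$\mathbb E\Delta_N\le Cn\sqrt{N^{1/6}/N}\le CN^{-1/3}\le Cr_N^2.$$

For each $f\in\mathcal F$, the class $\mathcal T$ contains an exact minimizer of $J(f,\cdot)$. The first bracket of $\epsilon(\widehat f,\widehat T)$ is therefore at most $2\Delta_N$. By comparison with the pair from Step 4, the second is at most $Cr_N^2+2\Delta_N$. This proves the gap bound.

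**Step 6: The two outputs.** For the first output in (6), the remaining claims follow from (2).

For the second, put $e_T(x):=\mathbb E\|T(x,Y)-T_\pi(x,Y)\|^2\le C(n+\|x\|^2)$ for $T\in\mathcal T$. The same union bound gives

$$\mathbb E\,\frac1N\sum_ie_{\widehat T}(X^i)\le\mathbb E\,\pi(e_{\widehat T})+CN^{-1/3}\le Cr_N^2.$$

When $\ell=0$, the first inequality is immediate because $\widehat T$ is non-random. Given $Y$, the points $T_\pi(X^i,Y)$ are independent posterior samples, so their empirical measure has error at most $N^{-1/2}\le Cr_N$. The triangle inequality completes the proof. ∎

### B.6 Proof of Proposition 2.5

(a) Let $\overline h(y\mid x):=\exp\big(\sum_{j\le m}\iota(x(j),y(j))\big)$, which is the density of $\gamma_y$ relative to $\gamma$. Put

$$S_g:=\frac1{N\gamma_Y(w)}\sum_i\overline h(Y\mid X^i)\,g(X^i),$$

so that $\mathbb E[S_g\mid Y]=\mathcal B_Y(\pi)(g)$. For $g\in\mathcal G$, the SIR error is at most

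$$\min\big\{2,\ |S_g-\mathcal B_Y(\pi)(g)|+|S_1-1|\big\}.$$

For $1<p\le2$, independent centered variables satisfy $\mathbb E|\sum_iA_i|^p\le2\sum_i\mathbb E|A_i|^p$ (von Bahr & Esseen, 1965). Applying this conditionally on $Y$ yields

$$d\big(\pi^{(\mathrm{SIR})},\mathcal B_Y(\pi)\big)^2\le C\big(e^{mD_p}/N\big)^{p-1},\qquad D_p:=\frac{\log\mathbb E\,e^{(p-1)\iota(X(1),Y(1))}}{p-1},$$

where $D_p$ is computed under the prior $\gamma$. A Gaussian integral gives $D_2=2\mathcal I_1$, which proves the first claim. Since $D_p\to\mathcal I_1$ as $p\downarrow1$, we can choose $p$ with $D_p\le(1+\tau/2)\mathcal I_1$. This proves the second claim.

(b) Let $r:=(1+\lambda^2)^{-1/2}$. In terms of orthonormal Hermite polynomials, Mehler's formula reads

$$\overline h(y\mid x)=\sum_{\mathbf j\in\mathbb N_0^m}r^{|\mathbf j|}\,\mathrm{He}_{\mathbf j}(H(x))\,\mathrm{He}_{\mathbf j}(ry).$$

Let $\overline h_\ell$ be its truncation to $|\mathbf j|\le\ell$, with $\ell$ as in (19). Put $S_g':=\frac1N\sum_i\overline h_\ell(Y\mid X^i)g(X^i)$.

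As an estimate of $\gamma_Y(wg)$, the statistic $S_g'$ has $L^2(Q)$ bias at most $\frac98r^{\ell+1}$. Its variance, integrated over $Q$, is at most $\frac9{8N}\binom{m+\ell}\ell\le\frac98N^{-11/12}$.

Output the signed measure $g\mapsto S_g'/\widetilde S$, where $\widetilde S$ is $S_1'$ clipped to $[\frac78,\frac98]$. Since $\gamma_Y(w)$ lies in this interval, the error on $g\in\mathcal G$ is at most

$$\tfrac87\big(|S_g'-\gamma_Y(wg)|+|S_1'-\gamma_Y(w)|\big).$$

Its root mean square is at most $C(r^{\ell+1}+N^{-11/24})\le Ce^{-ck_N}$. ∎
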